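# The Price of Resolving Quantization Collisions by Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is quantized before it is pruned ($\mathbf Q\to\mathbf S$), many weights collide at the pruning threshold. A recent proposal is to retrain briefly and rank the collided weights by where they move. We determine the cost of this rule for round-to-nearest quantization, magnitude pruning and quadratic losses in high dimension. We assume a regular weight distribution and a sparsity target that splits a nonzero quantization level.

Let $\delta$ be the grid step. For Hessians with a random eigenbasis, random tie-breaking has relative excess loss $\Theta(\delta^2)$ over pruning first ($\mathbf S\to\mathbf Q$). For large condition number $\kappa$ and $t\ll\kappa$ steps of gradient descent, the worst-case excess of retraining is $\Theta(\delta^2\min\{\kappa,\kappa^2/t^2\})$. Gradient descent can thus need $\Omega(\kappa)$ steps to catch up with random tie-breaking, and any retraining within the span of its gradients can need $\Omega(\sqrt\kappa)$. In heavily overparameterized Gaussian least squares, such retraining selects an asymptotically *worst* admissible mask, however long it runs.

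In contrast, for a random eigenbasis, a non-degenerate spectrum and a fine grid, one gradient evaluated at a different point makes $\mathbf Q\to\mathbf S$ beat $\mathbf S\to\mathbf Q$ by $\Theta(\delta)$. No tie-breaking rule improves the leading constant.

## 1 Introduction

Large models are often released only in low precision. A user who also wants sparsity must then prune weights that have already been rounded. Rounding merges many weights into one level, and magnitude pruning cannot tell them apart.

*Towards a Unified Theory of Quantization and Sparsity* (Anonymous; henceforth UTQS) identifies these *collisions* as the weakness of $\mathbf Q\to\mathbf S$. Its Quantization-Aware Sparsification (QAS) resolves them by consulting the full-precision weights. Since those may be unavailable, its Section 6.3 proposes running gradient descent, or another iterative method, until the collided weights separate. The expectation, stated without proof, is that this approximates QAS long before training converges.

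We show that this expectation can fail by an unbounded factor. We also show how much any tie-breaking rule can improve on QAS. Under the assumptions of Section 3, our contributions are the following.

- For a random eigenbasis and any bounded positive spectrum, we give the exact limiting loss of the retraining rule (Theorem 2).
- In that model we prove matching worst-case bounds for gradient descent. For all gradient-span methods, our bounds match up to a factor $\log^2\kappa$ (Theorem 3).
- For Gaussian least squares with $1\ll n\ll d$ samples, gradient-span retraining asymptotically maximizes the loss over all tie-breakings (Theorem 4). With random weight signs and a fixed grid, one step loses a factor $\Omega(d/r)$ for *every* unit-diagonal Hessian of rank $r\ll d$ (Theorem 5).
- For a random eigenbasis, we find the best tie-breaking to first order in $\delta$ and attain it with one gradient (Theorem 6).

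Sections 2 and 3 cover earlier work and definitions. Section 4 gives the tensor-level baseline, Section 5 analyzes retraining, and Section 6 gives the improved rule. Complete proofs are in the appendices.

## 2 Related Works

Harma et al. (2025) show that $\mathbf Q\to\mathbf S$ can add tensor-level error, and they bound the addition. UTQS proves that $\mathbf S\to\mathbf Q$ is no worse in any $L_p$ norm. It extends this, up to third-order terms, to losses with scalar Hessians, and to diagonal Hessians with Optimal Brain Damage on sufficiently fine grids. For general Hessians, its Theorem 4 leaves the sign of the loss difference undetermined. Kim et al. (2026) study how the better order depends on the strength of each compression, assuming that performance is additive over layers. These works do not quantify how the tie-breaking rule interacts with a non-diagonal Hessian.

Li et al. (2020) derive high-dimensional formulas for pruning least-squares solutions without quantization. Ranking weights by a first-order loss change goes back to Mozer & Smolensky (1988), and Sanh et al. (2020) rank them by their movement during training. UTQS itself notes that the gradient matters after quantization. What is new in Section 6 is the optimality guarantee. A related collective overshoot, in which all quantized weights flip together, appears in a study of straight-through SGD (arXiv:2612.41547).

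We borrow four techniques:

- conditioning on a Haar matrix (Rangan et al., 2019; Takeuchi, 2020);
- Chebyshev constructions for first-order lower bounds (Nemirovsky, 1992);
- Milman's (1971) argument that random projections are round;
- vertex and pipage rounding (Beck & Fiala, 1981; Ageev & Sviridenko, 2004).

The standard concentration, covering and Khintchine inequalities that we use are in Vershynin (2018).

## 3 Problem Formulation

### 3.1 Quantization

We consider deterministic weights $w\in\mathbb R^d$ with $\max_i|w_i|=1$ and signs $\sigma_i\in\{\pm1\}$. As $d\to\infty$, the empirical law of the $|w_i|$ converges to that of a variable $V$ with a positive Lipschitz density $f$ on $[0,1]$. Truncated Gaussian and Laplace profiles are examples.

The symmetric max-scaled quantizer $Q$ rounds to the nearest multiple of $\delta$, where $1/\delta$ is an integer. Put $q=Q(w)$ and $e=w-q$. For a set $P$, let $q_P$ equal $q$ on $P$ and zero elsewhere.

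### 3.2 Sparsity

Exactly $\lfloor sd\rfloor$ weights are pruned, where $s\in(0,1)$. Let $\omega$ be the $s$-quantile of $V$, and define
$$a=Q(\omega),\qquad I=[a-\tfrac\delta2,a+\tfrac\delta2],\qquad \tau=\Pr(V\in I),\qquad p=\Pr(V\le\omega\mid V\in I).$$
Throughout, the target splits an interior level: $0<a<1$ and $p\in[p_0,1-p_0]$ for a fixed $p_0>0$.

The positive constants $c,C$, and those hidden in $\asymp$, depend only on $(f,s,p_0)$. In particular, $a\asymp1$ and $\tau\asymp\delta$. With $\gamma$ the standard normal density and $g_p$ its $p$-quantile, set
$$b=a\tau\gamma(g_p)\asymp\delta .$$

Magnitude pruning of $q$ must remove $B=\{i:|q_i|<a\}$. It must also remove $k=\lfloor sd\rfloor-|B|$ members of $T=\{i:|q_i|=a\}$, and $k/|T|\to p$. We call any $k$-subset $P\subseteq T$ a *resolution*. Its output and error are
$$\hat w_P=q-q_B-q_P,\qquad y_P=w-\hat w_P=x+q_P,\qquad\text{where }x=e+q_B .$$
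Let $P_0$ contain the $k$ smallest $|w_i|$ in $T$. Pruning preserves the scale, so both $\mathbf S\to\mathbf Q$ and QAS output $\hat w_{P_0}$.

### 3.3 Objective

We take the second-order objective of UTQS as the loss, $L(\hat w)=\frac12(\hat w-w)^\top H(\hat w-w)$. The *penalty* of a resolution is
$$\Gamma(P)=\frac{L(\hat w_P)}{L(\hat w_{P_0})}-1 .$$

In the *rotated model*, $H=O\Lambda O^\top$ with $O$ Haar orthogonal. The deterministic diagonal matrix $\Lambda$ has entries in $[1,\kappa]$, where $\kappa\ge2$, and its empirical spectrum converges to $\mu$. We write $\lambda\sim\mu$ and $\bar\lambda=\mathbb E\lambda$. Limits in this model are taken in probability as $d\to\infty$, with all other parameters fixed.

Suppose retraining moves $q$ to $q+z$. The *retraining rule* $P(z)$ prunes the $k$ members of $T$ with smallest $\sigma_iz_i$, ordering equal scores by index. This is the order of the retrained magnitudes unless a collided weight crosses zero.

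A *gradient-span method* starts at $q$ and moves only within the span of the gradients it has evaluated. After $t$ full gradients it has $z=\varphi(H)e$, where $\varphi$ is a polynomial of degree at most $t$ with $\varphi(0)=0$. This class includes momentum, Nesterov's method and conjugate gradients. Gradient descent with steps $\eta_j$ has $\varphi(\lambda)=1-\prod_{j\le t}(1-\eta_j\lambda)$.

## 4 Tensor-Level Analysis

At the tensor level, all resolutions are nearly equivalent. Let $D=\lim\|y_{P_0}\|^2/d$. Since $\mathbb E[V^2\mathbf 1_{V\le\omega}]\le D\le1$, we have $D\asymp1$.

**Proposition 1.** *Every resolution satisfies $0\le\|y_P\|^2-\|y_{P_0}\|^2\le2a\delta k$. In the rotated model, a resolution chosen independently of $O$ has $-o(1)\le\Gamma(P)\le C\delta^2+o(1)$. For a uniformly random resolution, $\Gamma(P)\to\Gamma_{\rm rand}\asymp\delta^2$.*

The first lower bound is the $L_2$ case of Theorem 1 of UTQS. The proposition shows that QAS saves only order $\delta^2$ over random tie-breaking. A mask obtained by retraining depends on $H$, so its loss requires a separate analysis.

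## 5 Model-Level Analysis

### 5.1 An Exact Formula

Let $\varphi$ be a polynomial with $\mathbb E\varphi(\lambda)^2>0$. Let $m$ and $\varsigma$ be the mean and standard deviation of $\varphi(\lambda)$. Put $\psi=(\varphi-m)/\varsigma$, with $\psi=0$ if $\varsigma=0$. For $G\sim N(0,1)$ independent of $V$, define
$$\xi=V-Q(V),\qquad v=\mathbb E\xi^2,\qquad Z=m\xi+\varsigma\sqrt v\,G .$$
Let $\theta$ be the $p$-quantile of $Z$ given $V\in I$, and set
$$Y=\xi+Q(V)\mathbf 1_{Q(V)<a}+a\mathbf 1_{V\in I,\,Z\le\theta},\qquad \alpha=\frac{\mathbb E[Y\xi]}{\sqrt v},\qquad\beta=\mathbb E[YG].$$

**Theorem 2.** *In the rotated model, $\Gamma(P(\varphi(H)e))$ converges to*
$$\Gamma_\varphi=\frac1D\left[\mathbb EY^2-D+2\alpha\beta\,\frac{\mathbb E[\lambda\psi(\lambda)]}{\bar\lambda}+\beta^2\left(\frac{\mathbb E[\lambda\psi(\lambda)^2]}{\bar\lambda}-1\right)\right].\tag{1}$$
*Moreover,*
$$c\,\mathcal A-C\le\frac{\Gamma_\varphi}{\delta^2}\le C(\mathcal A+1),\qquad\text{where }\ \mathcal A=\frac{\mathbb E[\lambda\varphi(\lambda)^2]}{\bar\lambda\,\mathbb E[\varphi(\lambda)^2]}.\tag{2}$$

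The quantity $\mathcal A$ is the curvature along the update $z$ divided by the average curvature. It appears because ranking ignores the length of $z$. However small the update is, the mask removes weights of size $a$ in a pattern correlated with it. Early updates point along sharp eigendirections, so the pruning error does too.

### 5.2 How Much Retraining Is Necessary

**Theorem 3.** *Consider the rotated model and any $t\ge1$.*

*(a) Let $\mu$ put mass $1/\kappa$ at $\kappa$ and the rest at $1$. Then $t$ steps of gradient descent, with any steps in $(0,1/\kappa]$, give*
$$\Gamma_\varphi\ge\delta^2\left(c\min\{\kappa,\kappa^2/t^2\}-C\right).$$
*Conversely, with steps $1/\kappa$, every $\mu$ has $\Gamma_\varphi\le C\delta^2(1+\min\{\kappa,\kappa^2/t^2\})$.*

*(b) If $\kappa\ge4t^2$, there is a $\mu$ for which, with probability tending to one, every nonzero $z\in\operatorname{span}\{He,\dots,H^te\}$ satisfies*
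$$\Gamma(P(z))\ge\delta^2\left(c\kappa/t^2-C\right).$$
*Conversely, for every $\mu$ and $t$, some $t$-step gradient-span method has $\Gamma_\varphi\le C\delta^2(1+\kappa\log^2\kappa/t^2)$. If $t\ge\sqrt\kappa$, one has $\Gamma_\varphi\le C\delta^2$ for a suitable method.*

The spectrum in (a) has a bulk and a few large outliers, a shape observed in trained networks (Ghorbani et al., 2019). For large $\kappa$, gradient descent on this spectrum is worse than random tie-breaking for its first $c\kappa$ steps. It needs the same order of steps to halve its distance to $w$. Part (b) applies even if the update is chosen with hindsight.

### 5.3 Low-Rank Hessians

When there are far fewer samples than weights, longer training does not help.

**Theorem 4.** *Let $H=A^\top A$, where $A\in\mathbb R^{n\times d}$ has independent $N(0,1)$ entries, $n\to\infty$ and $n/d\to0$. Fix $\delta$. In probability, uniformly over all nonzero $z$ in the row space of $A$,*
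$$L(\hat w_{P(z)})=(1-o(1))\max_PL(\hat w_P)=(1+o(1))\,\frac{b^2}{D}\,\frac dn\,L(\hat w_{P_0}).$$
*With probability tending to one, $\min_PL(\hat w_P)\le C\frac{n+\log d}{d}L(\hat w_{P_0})$.*

Every per-sample gradient lies in the row space. The theorem therefore covers SGD with any batches, steps, momentum and duration. The admissible masks include an almost lossless one, yet retraining selects one that is asymptotically the worst.

For example, take uniform magnitudes, INT4 ($\delta=1/7$) and $s=3/7$. Random tie-breaking raises the loss by about $8\%$. Retraining multiplies it by about $0.022\,d/n$.

A growth of order $d/r$ does not require a random Hessian. The next result treats a single step, which already separates the collided weights in generic instances.

**Theorem 5.** *Keep the magnitudes $|w_i|$ fixed and let the signs be independent and uniform. For all sufficiently large $d$, every deterministic $H\succeq0$ with unit diagonal and rank at most $r$ satisfies*
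$$\frac{\mathbb E\,L(\hat w_{P(He)})}{\mathbb E\,L(\hat w_{P_0})}\ge c\,\delta^3\,\frac dr-C .$$

### 5.4 Limitations

These results concern quadratic losses and round-to-nearest quantization. They do not cover activation-aware quantizers, coordinatewise preconditioners such as Adam, or injected noise. The lower bounds apply to ranking by retrained values. Other uses of gradients can succeed, as we show next.

## 6 Prune, Then Differentiate

We make one change to the one-step rule. First remove $B$, whose fate is not in doubt. Then evaluate the gradient
$$-\nabla L(q-q_B)=Hx$$
and use the resolution $P_\star=P(Hx)$. This requires no full-precision weights.

**Theorem 6.** *In the rotated model, with probability tending to one, both $\Gamma(P_\star)$ and $\min_P\Gamma(P)$ lie within $C\kappa\delta^{3/2}/\bar\lambda$ of*
$$-\frac{2b}{\sqrt D}\cdot\frac{\sqrt{\operatorname{Var}\lambda}}{\bar\lambda}.$$
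*In particular, if $\delta\le c\operatorname{Var}(\lambda)/\kappa^2$, then $\mathbf Q\to\mathbf S$ with $P_\star$ has strictly smaller loss than $\mathbf S\to\mathbf Q$ and QAS.*

The minimum ranges over all resolutions, so it bounds even rules that know $w$ and $H$ and have unlimited computation. For a fixed non-degenerate spectrum, the gain has order $\delta$. By comparison, omitting quantization from $\mathbf S\to\mathbf Q$ altogether saves only $O(\delta^2)$.

## 7 Conclusion

Tie-breaking rules that are almost identical in tensor error can differ in loss by unbounded factors. In the quadratic models studied here, brief retraining can be far worse than random tie-breaking, and with few samples it remains so at convergence. For a random eigenbasis and a non-degenerate spectrum, one gradient taken after the unambiguous weights are removed is optimal to first order in the grid step. Whether these effects persist beyond the quadratic approximation remains open.

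## A Preliminaries and Proof of Proposition 1

Flipping a coordinate of $w$, together with the corresponding row and column of $H$, changes no mask or loss. It also preserves both random Hessian models. We therefore assume $w\ge0$, except in Appendix E. Note that $\|y_P\|_\infty\le1$ and $\|x\|_\infty\le1$.

We use the following *sphere estimate*, which follows by computing second moments. Let $\zeta$ be a uniform unit vector in a subspace of codimension at most two. For deterministic symmetric $M$ and vectors $u$ of bounded norm,
$$\zeta^\top M\zeta-\operatorname{tr}M/d\to0,\qquad\zeta^\top u\to0 .$$

*Proof of Proposition 1.* We have
$$\|y_P\|^2=\|x\|^2+2a\sum_{i\in P}e_i+a^2k .$$
The set $P_0$ minimizes the sum, and $|e_i|\le\delta/2$. This gives the first claim.

If $P$ is independent of $O$, the sphere estimate gives $y_P^\top Hy_P/d=\bar\lambda\|y_P\|^2/d+o(1)$, and the second claim follows. For uniform $P$, the law of large numbers then gives
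$$\Gamma_{\rm rand}=\frac{2a\tau p(1-p)}{D}\Big(\mathbb E[V\mid V\in I,V>\omega]-\mathbb E[V\mid V\in I,V\le\omega]\Big).$$
Both conditioning intervals have length $\asymp\delta$, and $f\asymp1$. The difference of means is therefore $\asymp\delta$. ∎

**Lemma 7.** *Let $P,P'$ index $k$ smallest entries of $z,z'\in\mathbb R^T$, with arbitrary tie-breaking. Let $\theta$ be the $k$th smallest entry of $z$. For every $\eta>0$,*
$$|P\setminus P'|\le\#\{i:|z_i-\theta|\le\eta\}+2\|z-z'\|^2/\eta^2 .$$

*Proof.* Pair each $i\in P\setminus P'$ with a distinct $j\in P'\setminus P$. Then $z_i\le\theta\le z_j$ and $z_i'\ge z_j'$. If $z_i<\theta-\eta$, it follows that $|z_i-z_i'|+|z_j-z_j'|>\eta$. Such a pair contributes more than $\eta^2/2$ to $\|z-z'\|^2$. ∎

**Lemma 8.** *In the rotated model, let $u$ be deterministic with $\|u\|^2/d\to v>0$. Let $z=\varphi(H)u$, with $m,\varsigma,\psi$ as in Section 5.1. There is a coupling with $g\sim N(0,I_d)$ such that:*

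*(i) $\|z-mu-\varsigma\sqrt v\,g\|/\sqrt d\to0$.*

*(ii) If $y$ is a measurable function of $z$ with $\|y\|^2/d\to N$, $y^\top u/d\to\alpha\sqrt v$ and $y^\top g/d\to\beta$, then*
$$y^\top Hy/d\to\bar\lambda(N-\alpha^2-\beta^2)+\mathbb E\big[\lambda(\alpha+\beta\psi(\lambda))^2\big].$$

*Proof.* Put $u_1=u/\|u\|$ and $\tilde u_1=O^\top u_1$, which is uniform on the sphere. Decompose
$$\varphi(\Lambda)\tilde u_1=m_d\tilde u_1+\varsigma_d\tilde u_2,$$
where $\varsigma_d\ge0$ and $\tilde u_2\perp\tilde u_1$ is a unit vector determined by $\tilde u_1$. The sphere estimate gives $m_d\to m$ and $\varsigma_d\to\varsigma$.

With $u_2=O\tilde u_2$, we have $z=\|u\|(m_du_1+\varsigma_du_2)$. Given $\tilde u_1$, the vector $u_2$ is uniform on the unit sphere of $u_1^\perp$. Realize it as the normalized projection of $g$ onto $u_1^\perp$. Then $\|u_2-g/\sqrt d\|\to0$, which proves (i).

Now condition on $(\tilde u_1,u_2)$. This determines $z$ and $y$, while $O$ remains a uniform isometry from $\{\tilde u_1,\tilde u_2\}^\perp$ to $\{u_1,u_2\}^\perp$. Hence
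$$O^\top y/\sqrt d=\alpha\tilde u_1+\beta\tilde u_2+\sqrt{N-\alpha^2-\beta^2}\;\zeta+o(1),$$
where $\zeta$ is conditionally uniform on the unit sphere of $\{\tilde u_1,\tilde u_2\}^\perp$. If $\varsigma>0$, then $\tilde u_2=\psi(\Lambda)\tilde u_1+o(1)$. Expanding the quadratic form in $\Lambda$ and applying the sphere estimate to $\zeta$ and $\tilde u_1$ proves (ii).

When $\varsigma=0$, we assert and use (ii) only for $\beta=0$. The $\tilde u_2$ term then vanishes, and the same expansion applies. ∎

## B Proof of Theorem 2

Positive rescaling does not change $P(z)$, so assume $m^2+\varsigma^2=1$.

**The formula.** Apply Lemma 8 with $u=e$. The empirical law of $(w_i,g_i)$ converges to that of $(V,G)$. Given $V\in I$, the variable $Z$ has a bounded density, positive on the interior of an interval that supports it.

Lemmas 7 and 8(i), with $\eta\downarrow0$ after $d\to\infty$, show that $P(z)$ differs in $o(d)$ places from
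$$\{i\in T:me_i+\varsigma\sqrt v\,g_i\le\theta\}.$$
Thus $y_{P(z)}$ satisfies the hypotheses of Lemma 8(ii), with $N=\mathbb EY^2$ and the stated $\alpha,\beta$. If $\varsigma=0$, then $Y$ is independent of $G$, so $\beta=0$ as required. Dividing by $y_{P_0}^\top Hy_{P_0}/d\to\bar\lambda D$ gives (1).

**The size of $\alpha$.** We have $v\asymp\delta^2$ and
$$\alpha\sqrt v=v+\mathbb E[Q(V)\xi\mathbf 1_{Q(V)<a}]+a\,\mathbb E[\xi\mathbf 1_{V\in I,\,Z\le\theta}].$$
Each nonzero level below $a$ is the center of its cell. Since $f$ is Lipschitz, that cell contributes $O(\delta^3)$ to the middle term. There are at most $1/\delta$ such cells. The last term has absolute value at most $\tau\delta$. Hence $|\alpha|\le C\delta$.

**The size of $\beta$.** Suppose $\varsigma>0$. Given $V\in I$, the variable $\xi'=\xi/\sqrt v$ has density $\asymp1$ on $[-\ell,\ell]$, where $\ell\asymp1$. Put $\theta'=\theta/\sqrt v$. Integrating out $G$ gives
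$$\beta=-a\tau\,\mathbb E\left[\gamma\!\left(\frac{\theta'-m\xi'}{\varsigma}\right)\,\middle|\,V\in I\right].$$
The expectation equals $\varsigma$ times the conditional density of $m\xi'+\varsigma G$ at $\theta'$. This density is at most $C$, because $\max\{|m|,\varsigma\}\ge1/\sqrt2$.

For a lower bound, note that $\theta'$ lies within $|m|\ell$ of $\varsigma g_p$. So $\theta'=m\xi_0+\varsigma g_p$ for some $\xi_0\in[-\ell,\ell]$. The expectation is therefore at least
$$\gamma(|g_p|+1)\Pr(|\xi'-\xi_0|\le\varsigma\mid V\in I)\ge c\varsigma .$$
Thus $|\beta|\asymp\delta\varsigma$, which also holds when $\varsigma=0$.

**The bounds.** Put $M=\mathbb E[\lambda(\varphi-m)^2]/\bar\lambda$. Proposition 1 gives $0\le\mathbb EY^2-D\le C\delta^2$. The preceding estimates and Cauchy–Schwarz give
$$\beta^2\,\frac{\mathbb E[\lambda\psi^2]}{\bar\lambda}\asymp\delta^2M,\qquad\frac{|\alpha\beta\,\mathbb E[\lambda\psi]|}{\bar\lambda}\le C\delta^2\sqrt M,\qquad\beta^2\le C\delta^2 .$$
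By (1), $cM-C\le\Gamma_\varphi/\delta^2\le C(M+1)$. The triangle inequality in $L^2(\lambda\,d\mu/\bar\lambda)$ gives $|\sqrt M-\sqrt{\mathcal A}|\le|m|\le1$, and (2) follows. ∎

## C Proof of Theorem 3

**Part (a).** Let $S=\sum_j\eta_j\le t/\kappa$. On $[1,\kappa]$,
$$\tfrac12\min\{1,S\lambda\}\le1-e^{-S\lambda}\le\varphi(\lambda)\le\min\{1,S\lambda\}.$$
Hence $\varphi(1)/\varphi(\kappa)\le2t/\kappa$. The two-point spectrum has $\bar\lambda\le2$, so
$$\mathcal A\ge\frac{\varphi(\kappa)^2}{2\left(\varphi(1)^2+\varphi(\kappa)^2/\kappa\right)}\ge\frac1{10}\min\{\kappa,\kappa^2/t^2\}.$$
For any spectrum, $\mathcal A\le\kappa$. With steps $1/\kappa$, we also have $\mathcal A\le1/\mathbb E\varphi^2\le4\max\{1,\kappa^2/t^2\}$. Both claims follow from (2).

**Part (b), lower bound.** Let $\rho=\kappa/t^2\ge4$, and let $\mathsf T_l$ denote the Chebyshev polynomials. For $1\le j\le t$, put
$$\lambda_j=\kappa\sin^2\frac{(2j-1)\pi}{4t}\ge\frac{\rho(2j-1)^2}{4}.$$
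These points lie in $[1,\kappa]$ and are the zeros of $\mathsf T_t(1-2\lambda/\kappa)$. Let $\mu_0$ have mass $1$ at $1$ and additional mass $\rho/\lambda_j^2$ at each $\lambda_j$. Let $\mu$ be its normalization. Then
$$\bar\lambda\le1+\sum_j\rho/\lambda_j\le1+\pi^2/2<6 .$$

Write any nonzero admissible polynomial as $\varphi(\lambda)=\lambda h(\lambda)$, with $h(\lambda)=\sum_{l<t}c_l\mathsf T_l(1-2\lambda/\kappa)$. Discrete orthogonality and $|\mathsf T_l|\le1$ on $[-1,1]$ give
$$W:=\sum_jh(\lambda_j)^2\ge\frac t2\sum_lc_l^2>0,\qquad h(1)^2\le t\sum_lc_l^2\le2W .$$
Therefore
$$\int\varphi^2\,d\mu_0\le(\rho+2)W,\qquad\int\lambda\varphi^2\,d\mu_0\ge\rho^2W/4 .$$
It follows that $\mathcal A\ge\rho/36$, and (2) proves the bound for each fixed $\varphi$.

It remains to make the bound uniform. The admissible polynomials with $\mathbb E\varphi^2=1$ form a compact set. Also,
$$\|\varphi(H)e-\tilde\varphi(H)e\|\le\sqrt d\,\sup_{[1,\kappa]}|\varphi-\tilde\varphi| .$$
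Fix $\varepsilon>0$. The limiting scores on $T$ have a bounded density. By Lemma 7, each $\varphi$ therefore has a neighborhood in which, with probability tending to one, all masks differ from that of $\varphi$ in at most $\varepsilon d$ places. Such a change alters $\Gamma$ by at most $C\kappa\sqrt\varepsilon$. Choose $\varepsilon$ to make this at most $\delta^2$, and take a finite subcover.

**Part (b), upper bounds.** If $t\ge\sqrt\kappa$, take
$$\varphi(\lambda)=1-\mathsf T_t\!\left(\tfrac{\kappa+1-2\lambda}{\kappa-1}\right)\Big/\,\mathsf T_t\!\left(\tfrac{\kappa+1}{\kappa-1}\right).$$
The denominator is at least $1+2t^2/\kappa\ge3$. Thus $\varphi\in[2/3,4/3]$ on $[1,\kappa]$, and $\mathcal A\le4$.

For general $t$, let $R=\max\{4\bar\lambda,\,C_0\kappa\log^2\kappa/t^2\}$, with $C_0$ a large absolute constant. If $R\ge\kappa$, then $\varphi(\lambda)=\lambda$ has $\mathcal A\le R/\bar\lambda$. Otherwise $t\ge2$, and we take
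$$\varphi(\lambda)=\lambda\,\mathsf T_{t-1}\!\left(\tfrac{\kappa+R-2\lambda}{\kappa-R}\right).$$
On $[R,\kappa]$ we have $|\varphi|\le\kappa$. On $[1,R/2]$ we have $\varphi\ge\frac12(1+\sqrt{R/\kappa})^{t-1}\ge\kappa^2$. The latter interval has mass at least $1/2$ by Markov's inequality. Hence
$$\mathbb E[\lambda\varphi^2]\le R\,\mathbb E\varphi^2+\kappa^3\le(R+1)\,\mathbb E\varphi^2 .$$
In both cases $\mathcal A\le5+C_0\kappa\log^2\kappa/t^2$. Apply (2). ∎

## D Proof of Theorem 4

For $g\in\mathbb R^d$, define
$$F(g)=\max_P(-g^\top y_P)=-g^\top x-a\min_P\sum_{i\in P}g_i .$$
This function is $\sqrt d$-Lipschitz. For standard Gaussian $g$, the law of large numbers and $\mathbb E[G\mathbf 1_{G\le g_p}]=-\gamma(g_p)$ give $F(g)/d\to b$. Gaussian concentration gives
$$\Pr(|F-\mathbb EF|>\varepsilon d)\le2e^{-\varepsilon^2d/2},$$
so also $\mathbb EF/d\to b$.

For unit $u\in\mathbb R^n$, put $h(u)=F(A^\top u)=\max_P(-u^\top Ay_P)$. Let $R=\max_P\|Ay_P\|$. Then $h$ is $R$-Lipschitz and has maximum $R$.

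Take an $\varepsilon$-net of the sphere with at most $(3/\varepsilon)^n$ points. Each $A^\top u$ is standard Gaussian and $n=o(d)$. With probability tending to one, $|h-bd|\le2\varepsilon d$ on the whole net. Consequently,
$$R\le\frac{(b+2\varepsilon)d}{1-\varepsilon},\qquad\min_uh(u)\ge(b-2\varepsilon)d-\varepsilon R .$$
Since $\varepsilon$ is arbitrary, both $R$ and $\min_uh(u)$ equal $(b+o(1))d$.

A nonzero $z$ in the row space is a positive multiple of some $A^\top u$. The resolution $P(z)$ attains the maximum defining $h(u)$, so
$$h(u)\le\|Ay_{P(z)}\|\le R .$$
Finally, $\|Ay_{P_0}\|^2$ is $\|y_{P_0}\|^2$ times a $\chi_n^2$ variable, and so equals $(1+o(1))ndD$. This proves the first claim.

Since $\min_uh(u)>0$, separation shows that $0\in\operatorname{conv}\{Ay_P\}$. Thus the polytope
$$\Big\{\pi\in[0,1]^T:\ \sum_i\pi_i=k,\ \ A(x+a\pi)=0\Big\}$$
is nonempty, where $\pi$ is extended by zero. A vertex has at most $n+1$ fractional coordinates.

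Starting from a vertex, repeatedly choose two fractional coordinates $i,j$. There is never exactly one, because the sum is an integer. Keep $\pi_i+\pi_j$ fixed and move to a random endpoint of the resulting segment in $[0,1]^2$, with probabilities giving mean displacement zero. Each move makes a coordinate integral, and the change in $\pi_i$ has variance at most $1/4$. It therefore raises $\mathbb E\|A(x+a\pi)\|^2$ by at most $\max_l\|A_l\|^2$, where the $A_l$ are the columns of $A$.

At most $n$ moves are needed. Hence some resolution satisfies
$$\|Ay_P\|^2\le n\max_l\|A_l\|^2\le Cn(n+\log d),$$
where the last bound holds with probability tending to one. Divide by $(1+o(1))ndD$. ∎

## E Proof of Theorem 5

Write $e_i=\sigma_i\epsilon_i$, where $\epsilon_i$ is deterministic and $|\epsilon_i|\le\delta/2$. Independence of the signs and the unit diagonal give
$$\mathbb E\,y_{P_0}^\top Hy_{P_0}\le d,\qquad\mathbb E\,e^\top He\le\delta^2d,\qquad\mathbb E\,x^\top He\le\delta d .$$

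For $i\in T$, write $\sigma_i(He)_i=\epsilon_i+\rho_i$, where
$$\rho_i=\sigma_i\sum_{j\ne i}H_{ij}\sigma_j\epsilon_j,\qquad\nu_i^2:=\mathbb E\rho_i^2=\sum_{j\ne i}H_{ij}^2\epsilon_j^2\le\delta^2d/4 .$$
Khintchine's inequality gives $\mathbb E|\rho_i|\ge c\nu_i$. The products $\sigma_i\sigma_j$ over unordered pairs are orthonormal, so
$$\mathbb E\Big|\sum_{i\in T}\rho_i\Big|\le\Big(2\sum_{i\in T}\nu_i^2\Big)^{1/2}\le\delta d .$$

Let $\bar u$ be the average of $\operatorname{sgn}\rho_i$ over $T$, and put
$$\pi_i=\frac{k}{|T|}-\frac{p_0}{4}(\operatorname{sgn}\rho_i-\bar u).$$
For large $d$, the vector $\pi$ lies in $[0,1]^T$ and sums to $k$. It is therefore a convex combination of indicators of resolutions. Since $P=P(He)$ minimizes the total score,
$$\sum_{i\in P}\sigma_i(He)_i\le\sum_{i\in T}\pi_i(\epsilon_i+\rho_i)\le\delta d+\Big|\sum_{i\in T}\rho_i\Big|-\frac{p_0}4\sum_{i\in T}|\rho_i| .$$
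Using $y_P^\top He=x^\top He+a\sum_{i\in P}\sigma_i(He)_i$, we obtain
$$-\mathbb E\,y_P^\top He\ge c\sum_{i\in T}\nu_i-C\delta d.\tag{3}$$

Let $T'=\{i\in T:|\epsilon_i|\ge\delta/4\}$. It has $N\ge c\delta d$ elements for large $d$. Let $K$ be the principal submatrix of $H$ on $T'$, and let $\Pi$ be the orthogonal projection onto its range. Cauchy–Schwarz gives
$$1=(K\Pi)_{ii}^2\le(K^2)_{ii}\Pi_{ii}.$$
Since $\operatorname{tr}\Pi\le r$, Jensen's inequality yields
$$\sum_{i\in T}\nu_i\ge\frac\delta4\sum_{i\in T'}\left(\sqrt{(K^2)_{ii}}-1\right)\ge\frac\delta4\left(\frac{N^{3/2}}{\sqrt r}-N\right).$$
The right side of (3) is thus at least $\delta d\,(c\sqrt{\delta^3d/r}-C)$. Cauchy–Schwarz for the form $\mathbb E[\,\cdot^\top H\,\cdot\,]$ now gives
$$\mathbb E\,y_P^\top Hy_P\ge\frac{(\mathbb E\,y_P^\top He)^2}{\delta^2d}\ge d\left(c\sqrt{\delta^3d/r}-C\right)_+^2 .$$
The claim follows after adjusting constants. ∎

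## F Proof of Theorem 6

Put $z=Hx$. Every resolution satisfies
$$y_P^\top Hy_P=x^\top Hx+2a\sum_{i\in P}z_i+q_P^\top Hq_P.\tag{4}$$

We first control the last term uniformly in $P$. The function $\zeta\mapsto\zeta^\top\Lambda\zeta$ is $2\kappa$-Lipschitz on the sphere. For a fixed unit vector $u$, concentration on the sphere gives
$$\Pr\left(|u^\top Hu-\operatorname{tr}\Lambda/d|>\eta\right)\le2e^{-cd\eta^2/\kappa^2}.$$
Apply this to a $1/4$-net of the unit sphere of $\mathbb R^T$, which has at most $9^{|T|}$ points. With probability tending to one, $\|H_{TT}-\bar\lambda I\|\le C\kappa\sqrt\tau$. Hence, for all $P$,
$$|q_P^\top Hq_P-\bar\lambda a^2k|\le C\kappa\delta^{3/2}d.\tag{5}$$

Next consider the middle term of (4), which $P_\star$ minimizes exactly. Let $v_x=\lim\|x\|^2/d>0$. The vectors $x$ and $y_{P_0}$ differ in $k$ coordinates, so $|\sqrt{v_x}-\sqrt D|\le C\delta$.

Apply Lemma 8(i) with $u=x$ and $\varphi(\lambda)=\lambda$, so that $\varsigma=\sqrt{\operatorname{Var}\lambda}$. Up to an error of norm $o(\sqrt d)$,
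$$z=\bar\lambda x+\varsigma\sqrt{v_x}\,g .$$
We have $|x_i|\le\delta/2$ on $T$, and $P_0$ is deterministic. As in Appendix D, $\frac ad\min_P\sum_{i\in P}g_i\to-b$. Therefore
$$\frac ad\sum_{i\in P_\star}z_i=-b\varsigma\sqrt D+O(\kappa\delta^2)+o(1),\qquad\frac ad\sum_{i\in P_0}z_i=O(\kappa\delta^2)+o(1).$$

By (4) and (5), the quantity $(y_P^\top Hy_P-y_{P_0}^\top Hy_{P_0})/d$ equals
$$-2b\varsigma\sqrt D+O(\kappa\delta^{3/2})+o(1),$$
both at $P_\star$ and at its minimizer. Dividing by $y_{P_0}^\top Hy_{P_0}/d\to\bar\lambda D$ proves the estimate. Since $b\asymp\delta$, the negative term dominates when $\delta\le c\varsigma^2/\kappa^2$. ∎
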